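# On the Dimension of the Set of Global Maxima of a Convex Polynomial Terminal Functional in Linear Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial with positive definite Hessian is maximized over the reachable set of a linear system in $\mathbb R^n$, $n\ge3$, with box constraints, smooth coefficients and nowhere vanishing input columns. We prove that the optimal terminal states form a set of Hausdorff dimension at most $n-2$. The bound is attained for quadratic functionals, and it can fail if an input column vanishes at one moment. At an extremal with $k$ switchings, whose switching functions have only simple interior zeros, the residual of Strekalovsky's optimality condition vanishes to order $O((k+1)^{1/(n-2)})$. This exponent is exact. For quadratic functionals, the least number of such switchings compatible with a smooth $d$-dimensional family of optimal states, $1\le d\le n-2$, is $nd/(n-d)$ up to absolute constants.

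**Key words:** Convex maximization, global optimality conditions, reachable set, bang-bang control, order of contact.

## 1. Introduction

Maximization of a convex function $g$ over the reachable set $D\subset\mathbb R^n$ of a linear system may have many solutions. By Strekalovsky's condition [1, Theorem 3], a state $z\in D$ with $g(z)>\inf g$ is globally optimal if and only if

$$\rho(y):=\max_{x\in D}\langle g'(y),x-y\rangle\le0\quad\text{whenever } g(y)=g(z).\tag{E}$$

Search methods based on this condition [2, 3] look for points where it is violated. We ask on how large a set it can hold *with equality*. When $g$ is strictly convex and (E) holds, the points of equality are exactly the optimal terminal states.

The trivial bound for the dimension of this set is $n-1$. An oscillator attains it in the plane. Systems with bounded measurable coefficients attain it for every $n$, because a ball is the range of a vector measure [4]. Even analytic coefficients give no obvious improvement, since the boundary of $D$ need not be analytic as a whole. We know of no earlier general improvement.

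The closest results are geometric. Controls with $k$ switchings produce a sum of $k$ curves, and the boundary of $D$ is formed by envelopes of such sums. Hasanis and López [5] proved that a surface in $\mathbb R^3$ of constant nonzero Gaussian curvature is never a sum of two curves. This excludes a spherical piece when $n=3$, $k=2$. Exact identities for sums over hyperplane sections of curves are the subject of the converse of Abel's theorem [6, 7], which suggested Theorem 1 but is not used in its proof. Algebraic boundaries of some special reachable sets and related bodies are described in [8, 9]. Below, the number of curves and the dimension $n\ge3$ are arbitrary, and contact of finite order is estimated as well.

Throughout, $g$ is a polynomial with positive definite Hessian and the controls range over a box. Except in the last section, the system has smooth coefficients and nowhere vanishing input columns.

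First, for $n\ge3$, the order of a zero of $\rho$ at a regular extremal is bounded in terms of the number of switchings. This gives the bound $n-2$.

Second, for quadratic $g$, a smooth $d$-dimensional family of regular optimal states is shown to require at least $nd/(10(n-d))$ switchings.

Third, systems are constructed which show that these estimates have the right order.

Finally, we show that one zero of an input column permits an open piece of the level surface to be optimal.

Several tools are borrowed. Differential operators that annihilate sums of powers are classical in Waring's problem for forms [10, 11], and the decompositions in Sections 5 and 6 are standard for ridge functions [12]. The choice of a vanishing polynomial of least degree comes from the polynomial method [13].

A *form* is a homogeneous polynomial, possibly with complex coefficients, and $F(\partial)$ is the differential operator corresponding to a form $F$. *Smooth* means $C^\infty$. The *order* $\operatorname{ord}_y f$ is the least order of a derivative of $f$ that is nonzero at $y$. It is infinite if there is no such derivative.

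## 2. The Maximization Problem and Its Residual

We study the problem

$$g(x(t_1))\to\max,\tag{1}$$

$$\dot x=A(t)x+B(t)u+c(t),\quad x(t_0)=x^0,\quad u(t)\in[-1,1]^r,\quad t\in T=[t_0,t_1],\tag{2}$$

where $x\in\mathbb R^n$, $n\ge2$, the controls are measurable and $c$ is integrable. The assumptions are the following.

**(H.1)** $g$ is a polynomial, and $g''(x)$ is positive definite for all $x$.

**(H.2)** $A$ and $B$ are smooth on $T$, and no column of $B(t)$ vanishes at any $t\in T$.

Let $\Phi(t)$ be the transition matrix from $t$ to $t_1$, and let $b_1(t),\dots,b_r(t)$ be the columns of $\Phi(t)B(t)$. They are smooth and nowhere zero. The compact convex set $D$ has the support function

$$h(p)=\langle p,\bar x\rangle+\sum_{j=1}^r\int_T|\langle p,b_j(t)\rangle|\,dt,\tag{3}$$

where $\bar x$ is the terminal state for $u=0$. The maximum of $\langle p,\cdot\rangle$ on $D$ is attained by the Pontryagin control $u_j=\operatorname{sign}\langle p,b_j\rangle$.

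Fix $\gamma>\min g$. Put $K=\{g\le\gamma\}$ and $S=\{g=\gamma\}$, and let $\sigma$ be the support function of $K$. The set $K$ is compact, since $g\to+\infty$ along every ray. By (H.1), the map $(y,\lambda)\mapsto p=\lambda g'(y)$ is an analytic diffeomorphism of $S\times(0,\infty)$ onto $\mathbb R^n\setminus\{0\}$. Define $\rho$ on $S$ by the formula in (E). Then

$$\sigma(p)=\langle p,y\rangle,\qquad\sigma'(p)=y,\qquad h(p)-\sigma(p)=\lambda\rho(y).\tag{4}$$

In particular, $\sigma$ is analytic outside the origin.

Let $M$ be the set of optimal terminal states. Whenever $M$ is discussed, we take $\gamma=\max_Dg$. This exceeds $\min g$ because $D$ is not a point. Then $D\subset K$, and strict convexity of $K$ gives

$$h\le\sigma,\qquad M=D\cap S=\{y\in S:\rho(y)=0\}.\tag{5}$$

Call $y^0\in S$ *regular* if, for $p^0=g'(y^0)$, all zeros of the switching functions $\langle p^0,b_j(t)\rangle$ are simple and interior to $T$. Regular points form an open subset of $S$. List these zeros as pairs $(j_i,\tau_i)$, $i=1,\dots,k$. We say that $y^0$ has $k$ *switchings*, and associate with it the arcs

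$$\beta^i(t)=b_{j_i}(\tau_i+t),\qquad t\text{ near }0.$$

**LEMMA 1.** *Let $y^0$ be regular. Then $h$ is smooth near $p^0$, and $\operatorname{rank}h''(p^0)\le k$. If a form $F$ of degree $m\ge2$ satisfies $F(\beta^i(t))=O(|t|^{m-1})$ for all $i$, then $F(\partial)h(p^0)=0$.*

*Proof.* For $p$ near $p^0$, the switching moments are $\tau_i+\theta_i(p)$, where $\theta_i$ is smooth, $\theta_i(p^0)=0$ and

$$\partial_l\theta_i=-\beta^i_l(\theta_i)\big/\langle p,\dot\beta^i(\theta_i)\rangle .$$

For a smooth function $\varphi(t)$ put

$$\mathcal R_i[\varphi](p)=\varphi(\theta_i(p))\big/|\langle p,\dot\beta^i(\theta_i(p))\rangle|.$$

Differentiating $h'(p)=\bar x+\sum_j\int_Tb_j\operatorname{sign}\langle p,b_j\rangle\,dt$, we get

$$\partial_l\partial_sh=2\sum_{i=1}^k\mathcal R_i[\beta^i_l\beta^i_s].\tag{6}$$

This proves the first two assertions.

If $\Psi'=\varphi$, then $\mathcal R_i[\beta^i_l\varphi]=\pm\partial_l(\Psi\circ\theta_i)$, with a sign depending only on $i$. Hence $\partial_s\mathcal R_i[\beta^i_l\varphi]=\partial_l\mathcal R_i[\beta^i_s\varphi]$. Choose $l=l(i)$ with $\beta^i_l(0)\ne0$. Then, for all $s$ and $\varphi$,

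$$\partial_s\mathcal R_i[\varphi]=\partial_l\mathcal R_i[\beta^i_s\varphi/\beta^i_l].$$

Applying this $m-2$ times to (6) gives

$$F(\partial)h=2\sum_{i=1}^k\partial_{l(i)}^{\,m-2}\,\mathcal R_i\Big[F(\beta^i)\big/(\beta^i_{l(i)})^{m-2}\Big].$$

The smooth functions differentiated on the right are $O(|p-p^0|^{m-1})$, so the sum vanishes at $p^0$. □

## 3. The Order of the Residual and the Dimension of the Optimal Set

Lemma 1 supplies many operators $F(\partial)$ for which $F(\partial)h$ has a zero of high order. For the level surface, such a zero forces an identity.

**LEMMA 2.** *Let $q=\deg g$ and $C_0=2(n+1)q^2$. If $F$ is a form of degree $m\ge1$ and $\operatorname{ord}_{p^0}F(\partial)\sigma>C_0m$ at some $p^0\ne0$, then $F(\partial)\sigma=0$ on $\mathbb R^n\setminus\{0\}$.*

*Proof.* Differentiation of $p=\lambda g'(y)$ and $g(y)=\gamma$ gives

$$\begin{pmatrix}g''(y)&g'(y)\\ g'(y)^{\mathsf T}&0\end{pmatrix}\begin{pmatrix}\lambda\,dy\\ d\lambda\end{pmatrix}=\begin{pmatrix}dp\\0\end{pmatrix}.$$

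The determinant $\Delta(y)$ of this matrix is nonzero on $S$. By Cramer's rule,

$$\frac{\partial}{\partial p_s}=\frac1{\lambda\Delta(y)}\Big(\sum_lP_{sl}(y)\frac{\partial}{\partial y_l}+P_s(y)\,\lambda\frac{\partial}{\partial\lambda}\Big),$$

where $\Delta$, $P_{sl}$, $P_s$ are polynomials of degree at most $(n+1)q$. Starting from $\sigma'=y$, induction on $m$ yields

$$F(\partial)\sigma=\lambda^{1-m}\,W(y)\,\Delta(y)^{2-2m},$$

where $W$ is a polynomial of degree at most $2(n+1)qm$. Thus the order in question equals that of $W|_S$ at the point $y^0$ corresponding to $p^0$.

Suppose this order is finite. Choose a tangent direction on which the leading Taylor term of $W|_S$ is nonzero. Cut $S$ by the plane through $y^0$ containing this direction and the normal. The section is an algebraic curve of degree at most $q$, nonsingular at $y^0$, and $W$ does not vanish identically on its component through $y^0$. By Bézout's theorem, the order is at most $q\deg W\le C_0m$, contrary to the assumption.

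So the order is infinite. The assertion follows because $\sigma$ is analytic on the connected set $\mathbb R^n\setminus\{0\}$. □

**THEOREM 1.** *Let $n\ge3$, let (H.1) and (H.2) hold, and let $\gamma>\min g$. At every regular point $y^0\in S$ with $k$ switchings,*

$$\operatorname{ord}_{y^0}\rho\le C\,(k+1)^{1/(n-2)},\tag{7}$$

*where $C$ depends only on $n$ and $\deg g$.*

*Proof.* (1) Let $N\ge1$ be an integer smaller than $\operatorname{ord}_{y^0}\rho$. By (4), the derivatives of $h$ and $\sigma$ at $p^0$ agree up to order $N$.

Let $I$ be the set of forms $F$ such that $F(\beta^i(t))=O(|t|^N)$ for all $i$. In each degree, $I$ is defined by $kN$ linear conditions. Choose a nonzero $F\in I$ of least degree $m$. If $m\ge1$, the space of forms of degree $m-1$ has dimension $\binom{m+n-2}{n-1}\ge m^{n-1}/(n-1)!$ and meets $I$ only in zero. So in all cases

$$m^{n-1}\le(n-1)!\,kN.\tag{8}$$

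(2) We claim that

$$N\le(C_0+1)(m+2).\tag{9}$$

Suppose not, and put $F_1(\xi)=\xi_1^2F(\xi)$. For every monomial $G$ of degree at most $N-m-2$, Lemma 1 applies to $GF_1$. It gives

$$G(\partial)F_1(\partial)\sigma(p^0)=G(\partial)F_1(\partial)h(p^0)=0.$$

Hence $\operatorname{ord}_{p^0}F_1(\partial)\sigma>N-m-2>C_0(m+2)$. By Lemma 2, the distribution $F_1(\partial)\sigma$ is supported at the origin. Taking Fourier transforms, we obtain

$$F_1\hat\sigma=P\tag{10}$$

with a polynomial $P$.

Recall that if a tempered distribution is positively homogeneous of degree $a$ and smooth outside the origin, then its Fourier transform is positively homogeneous of degree $-a-n$ and smooth outside the origin [14, Theorems 7.1.16 and 7.1.18]. We apply this to $\sigma$ with $a=1$.

By homogeneity, $P$ is zero or a form of degree $m+1-n<m$. Since $\beta^i(0)\ne0$, the function $\hat\sigma$ is bounded near each $\beta^i(0)$. Therefore (10) gives $P(\beta^i(t))=O(|t|^N)$, that is, $P\in I$. Minimality of $m$ forces $P=0$.

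The set $\{F_1\ne0\}$ is dense in $\mathbb R^n$, so $\hat\sigma$ vanishes outside the origin. Thus $\sigma$ is a polynomial, and by homogeneity it is linear. This is impossible, since $K$ is not a point. So (9) holds.

(3) If $m\le2$, then (9) gives $N\le4(C_0+1)$. If $m>2$, it gives $N\le2(C_0+1)m$, and (8) implies

$$N^{n-2}\le(2C_0+2)^{n-1}(n-1)!\,k.$$

This bounds every admissible $N$ and proves (7). □

The next theorem covers all optimal states, regular or not.

**THEOREM 2.** *Let $n\ge3$, and let (H.1) and (H.2) hold. Then the set $M$ of globally optimal terminal states of problem (1), (2) has Hausdorff dimension at most $n-2$.*

*Proof.* (1) Let $y\in M$ be regular. By (5) and Theorem 1, $\rho$ has a zero of finite order $N\ge1$ at $y$. In a chart of $S$, some derivative $\partial^\alpha\rho$ with $|\alpha|=N-1$ therefore vanishes at $y$ and has nonzero gradient there. The sets $\{\partial^\alpha\rho=0,\ \nabla\partial^\alpha\rho\ne0\}$ are smooth manifolds of dimension $n-2$. Countably many of them cover the regular part of $M$.

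(2) We show that the set of all nonregular points of $S$ has dimension at most $n-2$. Identify $S$ with the unit sphere $\Sigma$ by the diffeomorphism $y\mapsto g'(y)/|g'(y)|$. Zeros at $t_0$ or $t_1$ occur only on finitely many great spheres of dimension $n-2$.

For multiple interior zeros, consider

$$Z_j=\{(t,p)\in(t_0,t_1)\times\Sigma:\langle p,b_j(t)\rangle=0\}.$$

Since $b_j\ne0$, this is a smooth manifold of dimension $n-1$. At a multiple zero, $\partial/\partial t$ is tangent to $Z_j$, so the projection $Z_j\to\Sigma$ has rank at most $n-2$. By the Sard–Federer theorem [15, 3.4.3], a smooth map sends the set where its rank is at most $s$ to a set of Hausdorff dimension at most $s$. This completes the proof. □

**EXAMPLE 1.** The condition $n\ge3$ is needed. For

$$\dot x_1=x_2,\quad\dot x_2=-x_1+u,\quad x(0)=0,\quad T=[0,\pi],$$

formula (3) gives $h(p)=2|p|$. With $g=|x|^2$, the whole level circle is optimal.

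**EXAMPLE 2.** Positive curvature of the level surface is not enough. Let $T=[-1,1]$, $x(-1)=0$ and

$$\dot x_1=-t\sum_{j=1}^{n-1}u_j,\qquad\dot x_{j+1}=u_j,\qquad g=4x_1+x_2^2+\dots+x_n^2.$$

For prescribed values $x_{j+1}(1)=2z_j$, $|z_j|\le1$, the controls $u_j=\operatorname{sign}(z_j-t)$ maximize $x_1(1)$ and give $x_1(1)=\sum(1-z_j^2)$. All of them yield the optimal value $4(n-1)$. So $M$ contains an open piece of a paraboloid. Here $g''$ is only semidefinite and $S$ is not compact.

## 4. Quadratic Functionals and the Number of Switchings

For quadratic $g$, the fourth derivatives of $h$ relate the dimension of a family of optimal states to $k$. We need a fact from linear algebra.

**LEMMA 3.** *Let $Q_1,\dots,Q_\nu$ be real symmetric $d\times d$ matrices, with $Q_1$ the identity. The operator $\Lambda(E)=\sum_aQ_aEQ_a$ on symmetric matrices has rank at least $d(d-\nu)/(2\nu)$.*

*Proof.* We use induction on $d$. For $d\le\nu$ there is nothing to prove, so let $d>\nu$.

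Choose $v$ at which the differential of the map $v\mapsto\Lambda(vv^{\mathsf T})$ has maximal rank. The range of the matrix $\Lambda(vv^{\mathsf T})$ is $Y=\operatorname{span}\{Q_av\}$. If $\Lambda(ww^{\mathsf T})=\Lambda(vv^{\mathsf T})$, then $w=Q_1w\in Y$. So the fibre through $v$ has dimension at most $\nu$.

By the constant rank theorem, the differential $w\mapsto\Lambda(vw^{\mathsf T}+wv^{\mathsf T})$ has rank at least $d-\nu$. Its adjoint is $E\mapsto2\Lambda(E)v$. Hence the map $X\mapsto Xv$, restricted to the image of $\Lambda$, has rank at least $d-\nu$.

To estimate the kernel of this restriction, let $\Pi$ be the orthogonal projector onto a subspace of $Y^\perp$ of dimension $d-\nu$. If $E=\Pi E\Pi$, then

$$\Lambda(E)v=0,\qquad\Pi\Lambda(E)\Pi=\sum_a(\Pi Q_a\Pi)E(\Pi Q_a\Pi).$$

By induction, the kernel has dimension at least $(d-\nu)(d-2\nu)/(2\nu)$. Adding $d-\nu$ gives the assertion. □

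**THEOREM 3.** *Let $g$ be quadratic, and let (H.1) and (H.2) hold. Suppose that $M$ contains a smooth $d$-dimensional submanifold passing through a regular point $y^0$ with $k$ switchings. Then*

$$k\ge\frac{nd}{10(n-d)}.\tag{11}$$

*Proof.* An affine change of the state variables and the addition of a constant to $g$ reduce the problem to $g=|x|^2$, $\gamma=1$. They preserve (H.2) and the switchings. Now $\sigma(p)=|p|$, and by homogeneity Lemma 1 holds at $p=y^0$.

Put $\nu=n-d$. Let $V$ be the tangent space of the submanifold at $y^0$, and let $V_1$ be its orthogonal complement in $(y^0)^\perp$, so that $\dim V_1=\nu-1$. For small $v\in V$ and $w\in V_1$, the function

$$f(v,w)=\sqrt{1+|v|^2+|w|^2}-h(y^0+v+w)$$

is smooth and nonnegative. By (5), it vanishes on the radial projection of the submanifold. This projection is a graph $w=\varphi_2(v)+O(|v|^3)$, where $\varphi_2$ is a quadratic map. The gradient of $f$ vanishes there too. Taylor expansion in $w$ about the graph gives

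$$f(v,0)=\tfrac12\langle H\varphi_2(v),\varphi_2(v)\rangle+O(|v|^5),\qquad H=f_{ww}(0,0).$$

Since $H$ is positive semidefinite, the quartic term is a sum of $\nu-1$ squares of real quadratic forms. Consequently,

$$h(y^0+v)=1+\tfrac12|v|^2-\tfrac18\sum_{a=1}^\nu\langle Q_av,v\rangle^2+O(|v|^5),\tag{12}$$

with symmetric operators $Q_a$ on $V$, of which $Q_1$ is the identity. The quadratic term and Lemma 1 give $k\ge d$.

For a symmetric operator $E$ on $V$, extended by zero on $V^\perp$, put $F_E(\xi)=\langle E\xi,\xi\rangle$. The fourth derivatives of $\langle Qv,v\rangle^2$ are $8(Q_{ij}Q_{ls}+Q_{il}Q_{js}+Q_{is}Q_{jl})$. So (12) yields

$$(F_EF_{E'})(\partial)h(y^0)=-2\operatorname{tr}\big(E'\Lambda(E)\big)-\sum_a\operatorname{tr}(Q_aE)\operatorname{tr}(Q_aE').\tag{13}$$

Impose on $E$ the $3k+\nu$ linear conditions

$$F_E(\beta^i(t))=O(|t|^3),\quad i\le k;\qquad\operatorname{tr}(Q_aE)=0,\quad a\le\nu.$$

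By Lemma 1, the left side of (13) then vanishes for every $E'$, and so $\Lambda(E)=0$. Thus $\operatorname{rank}\Lambda\le3k+\nu$, and Lemma 3 gives

$$d^2/\nu\le6k+2\nu+d.$$

Finally, $nd/\nu=d^2/\nu+d$. If $\nu\ge d$, this is at most $2d\le2k$. If $\nu<d$, it is at most $6k+4d\le10k$. □

**NOTE.** Inequality (11) is equivalent to $n-d\ge n^2/(n+10k)$. In particular, a regular family of dimension $n-2$ needs at least $n(n-2)/20$ switchings.

## 5. Systems Attaining the Estimates

Let $n\ge3$, let (H.1) hold, and fix $\gamma>\min g$. We construct systems $\dot x=B(t)u$ with optimal value $\gamma$.

Put $s(z)=\sigma(1,z)$ for $z\in\mathbb R^{n-1}$. This function is analytic. Its Hessian is positive definite, since by (4) the kernel of $\sigma''(p)$ is $\mathbb Rp$.

Fix $z^0$, and put $p^0=(1,z^0)$ and $y^0=\sigma'(p^0)$. Given the columns $b_j$, we always choose $x^0$ so that the control $u^0_j=\operatorname{sign}\langle p^0,b_j\rangle$ leads to $y^0$. Then

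$$h(p)=\langle p,y^0\rangle+\sum_j\int_T\big(|\langle p,b_j\rangle|-u_j^0\langle p,b_j\rangle\big)\,dt,\tag{14}$$

and the integrands are nonnegative.

Let $\mathcal C_\delta$ be the open cone over $\{(1,z):|z-z^0|<\delta\}$. The only outer normal direction of $K$ at $y^0$ is that of $p^0$. By compactness, there is $\mu(\delta)>0$ such that $\sigma(p)-\langle p,y^0\rangle\ge\mu(\delta)|p|$ outside $\mathcal C_\delta$. Hence

$$2\sum_j\int_T|b_j|\,dt\le\mu(\delta)\quad\Longrightarrow\quad h\le\sigma\ \text{ outside }\mathcal C_\delta.\tag{15}$$

A *ridge polynomial* is a real polynomial in one linear function $\langle a,z\rangle$.

**LEMMA 4.** *Let $P$ be a sum of $\kappa$ ridge polynomials. Suppose that $P\le s$ near $z^0$, that $P(z^0)=s(z^0)$, and that $P''(z^0)$ is positive definite. Then there is a system $\dot x=B(t)u$ with polynomial $B$, satisfying (H.2), for which $y^0$ is a regular optimal state with $\kappa+n-1$ switchings and $h(1,z)=P(z)$ near $z^0$.*

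*Proof.* The functions $P$ and $s$ have the same affine part at $z^0$, namely $\langle(1,z),y^0\rangle$. Expand each ridge polynomial about $z^0$ and replace its terms of degree at most two by $\eta t^2$, where $t=\langle a,z-z^0\rangle$. For small $\eta>0$, the quadratic form left over is positive definite, and hence is a sum of $n-1$ squares. Thus

$$P(z)=\langle(1,z),y^0\rangle+\sum_{j=1}^{\kappa+n-1}f_j(\zeta_j),\qquad\zeta_j=\langle a_j,z-z^0\rangle,$$

with unit vectors $a_j$ and polynomials $f_j$ such that $f_j(0)=f_j'(0)=0<f_j''(0)$.

Choose $\delta$ so that all $f_j''>0$ on $[-\delta,\delta]$ and $P\le s$ for $|z-z^0|\le\delta$. For $0<\varepsilon<\delta$ put

$$T=[-\varepsilon,\varepsilon],\qquad b_j(t)=\tfrac12f_j''(t)\,\big(-t-\langle a_j,z^0\rangle,\ a_j\big).$$

These columns do not vanish, and $\langle(1,z),b_j(t)\rangle=\frac12f_j''(t)(\zeta_j-t)$. At $z=z^0$, each has exactly one simple zero.

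For $p=(1,z)$, the $j$th integral in (14) is the integral of $f_j''(t)|\zeta_j-t|$ over the part of $T$ between $0$ and $\zeta_j$. By Taylor's formula, it is at most $f_j(\zeta_j)$ for $|z-z^0|\le\delta$, with equality for $|z-z^0|\le\varepsilon$. So $h\le\sigma$ on $\mathcal C_\delta$, and $h(1,z)=P(z)$ near $z^0$.

For small $\varepsilon$, (15) gives $h\le\sigma$ everywhere. Hence $D\subset K$, and $y^0\in D\cap S$ is optimal. □

We apply the lemma in three examples.

**EXAMPLE 3.** Let $N\ge4$ be even and $z^0=0$. Let $P$ be the Taylor polynomial of $s$ of degree $N$, minus $|z|^N$. Then $s-P=|z|^N+O(|z|^{N+1})$ and $P''(0)=s''(0)$.

Powers of linear functions span the real forms of degree $N$ in $n-1$ variables. So this space has a basis $\langle a_j,z\rangle^N$ with $\kappa=\binom{N+n-2}{n-2}$ elements. Differentiation shows that the lower powers of the same linear functions span the forms of lower degrees. Hence $P$ is a sum of $\kappa$ ridge polynomials. Lemma 4 gives a system with $\operatorname{ord}_{y^0}\rho=N$.

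**EXAMPLE 4.** Let $g=|x|^2$ and $\gamma=1$, so that $s=\sqrt{1+w}$ with $w=|z|^2$. Take $|z^0|=1$ and

$$P(z)=\sqrt2+\frac{w-1}{2\sqrt2}-\frac{(w-1)^2}{16}.$$

The second Taylor coefficient of $\sqrt{1+w}$ at $w=1$ is $-1/(16\sqrt2)$. So $P\le s$ near $z^0$, with equality on $|z|=1$. The eigenvalues of $P''(z^0)$ are $1/\sqrt2$ and $1/\sqrt2-1/2$, which are positive. The Liouville identity

$$6|z|^4=\sum_{i<j}\big[(z_i+z_j)^4+(z_i-z_j)^4\big]+(10-2n)\sum_iz_i^4$$

shows that $P$ is a sum of $(n-1)^2$ ridge polynomials.

Lemma 4 gives a system in which $y^0$ has $n(n-1)$ switchings. By (5), all states $(1,z)/\sqrt2$ with $|z|=1$ and $z$ near $z^0$ are optimal. They form a manifold of dimension $n-2$.

**EXAMPLE 5.** Let $1\le d\le n-2$, $\nu=n-d$ and $\ell=\min(d,\lfloor\nu/2\rfloor)$. Write $d=d_1+\dots+d_\ell$ with $1\le d_i\le2d/\ell$. Run the systems of Example 4, on a common time interval, in orthogonal coordinate blocks of dimensions $d_i+2$. Keep the other $n-d-2\ell$ coordinates at zero.

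The functional $|x|^2$ splits over the blocks. So $M$ contains a product manifold of dimension $d$ through a regular point. Since $\lfloor\nu/2\rfloor\ge\nu/3$, the number of switchings is

$$\sum_i(d_i+2)(d_i+1)\le6\sum_id_i^2\le\frac{12d^2}{\ell}\le\frac{36\,nd}{n-d}.$$

An affine change of variables transfers the example to any quadratic $g$ satisfying (H.1).

These examples establish the following result.

**THEOREM 4.** *Let $n\ge3$ and let (H.1) hold. Each of the following is realized by a system (2) with polynomial coefficients satisfying (H.2).*

*(a) For any even $N\ge4$, a regular optimal state with $\binom{N+n-2}{n-2}+n-1$ switchings at which $\rho$ has order $N$.*

*(b) For quadratic $g$ and any $1\le d\le n-2$, a smooth $d$-dimensional manifold of optimal states through a regular point with at most $36\,nd/(n-d)$ switchings.*

Thus the exponent in Theorem 1 is exact for every admissible $g$. For quadratic $g$, the bound in Theorem 2 is attained, and Theorem 3 is exact up to an absolute constant for $1\le d\le n-2$.

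## 6. A System Whose Input Vanishes at One Moment

It remains to examine the nonvanishing requirement in (H.2).

**THEOREM 5.** *Let $n\ge3$, let (H.1) hold, and let $\gamma>\min g$. There is a system $\dot x=b(t)u$, $|u|\le1$, with scalar control, with $b$ smooth on $T$ and $b(t)\ne0$ for $t<t_1$, whose optimal set contains a nonempty open subset of $S$.*

*Proof.* We keep the notation of Section 5, with $z^0=0$.

(1) We first expand $s$ in a series of ridge polynomials. Let $\mathcal A_m$ be the set of $a\in m^{-1}\mathbb Z^{n-1}$ with $0<|a|\le1$. It has at most $(2m+1)^{n-1}$ elements. We use the polarization identity

$$z_{i_1}\cdots z_{i_m}=\frac{m^m}{2^m\,m!}\sum_{\epsilon\in\{\pm1\}^m}\epsilon_1\cdots\epsilon_m\Big(\frac{\epsilon_1z_{i_1}+\dots+\epsilon_mz_{i_m}}m\Big)^m.$$

Together with the analyticity of $s$, it shows that the Taylor term of degree $m$ is $\sum_{a\in\mathcal A_m}\alpha_{m,a}\langle a,z\rangle^m$, where $|\alpha_{m,a}|\le L^m$ for some constant $L$.

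For $m\ge3$ and $a\in\mathcal A_m$, take the polynomial $\alpha_{m,a}t^m+\eta2^{-m}t^2$. Fix $\eta>0$ so small that the quadratic form left over is positive definite, and write that form as a sum of $n-1$ squares. Choose $0<\delta<1/4$ so small that the Taylor series represents $s$ for $|z|\le\delta$, and

$$m^2L^m(2\delta)^{m-2}\le\eta2^{-m}\quad\text{for all }m\ge3.$$

Numbering all terms in order of increasing $m$, we obtain

$$s(z)=\langle(1,z),y^0\rangle+\sum_{j\ge1}f_j(\langle a_j,z\rangle),\qquad|z|\le\delta.\tag{16}$$

Here $0<|a_j|\le1$, $f_j(0)=f_j'(0)=0$, and $f_j''>0$ on $[-2\delta,2\delta]$. On this interval, $f_j^{(l)}=O(m^l2^{-m})$ for each fixed $l$, while $j=O(m^n)$. So each derivative tends to zero faster than any power of $1/j$.

(2) We place the terms of (16) one after another in time. Choose a smooth $2$-periodic function $\phi$ which equals $(-1)^j(\theta-j)$ on each window $|\theta-j|\le\delta$, $j\in\mathbb Z$, and satisfies $\delta<|\phi|\le2\delta$ elsewhere. Choose a smooth $\chi_0\ge0$, supported in $(-1,1)$ and equal to $1$ on $[-1/4,1/4]$, whose integer translates sum to $1$. For $\theta\ge3/4$ put

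$$\omega(\theta)=\tfrac12\sum_{j\ge1}\chi_0(\theta-j)f_j''(\phi(\theta)),\qquad a(\theta)=\sum_{j\ge1}\chi_0(\theta-j)a_j,$$

$$\tilde b(\theta)=\omega(\theta)\big(-\phi(\theta),\,a(\theta)\big).$$

The curve $\tilde b$ is nowhere zero. It and all its derivatives decay faster than any power of $1/\theta$.

Consider (14) for $\tilde b$ on $[3/4,\infty)$, with $p=(1,z)$ and $|z|\le\delta$. The integrand vanishes outside the windows, because $|\langle a,z\rangle|\le\delta<|\phi|$ there. As in Lemma 4, the $j$th window contributes $f_j(\langle a_j,z\rangle)$, and only its part $|\theta-j|\le|z|$ contributes. By (16), $h=\sigma$ on $\mathcal C_\delta$.

(3) Choose $0<\varepsilon<\delta$ and a smooth $1$-periodic function $\chi$ such that $0<\chi\le1$, $\chi=1$ on $[-\varepsilon,\varepsilon]$, and $2\int\chi|\tilde b|\,d\theta\le\mu(\delta)$. Replace $\tilde b$ by $\chi\tilde b$.

The integrand in (14) is nonnegative, so now $h\le\sigma$ on $\mathcal C_\delta$, and equality persists on $\mathcal C_\varepsilon$. By (15), $h\le\sigma$ everywhere. Hence $D\subset K$, and $M$ contains the open subset $\sigma'(\mathcal C_\varepsilon)$ of $S$.

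Finally, put $t=-1/\theta$, $b(t)=\theta^2\chi(\theta)\tilde b(\theta)$ and $b(0)=0$. This change of time preserves the reachable set. By the rapid decay, $b$ is smooth on $T=[-4/3,0]$, and it vanishes only at $t=0$. □

**NOTES.** (1) The controls leading to this open piece switch infinitely often.

(2) We have not determined whether the dimension $n-2$ is attained for every polynomial $g$ satisfying (H.1), or by time-invariant systems for every $n$.
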